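\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\theoremstyle{definition}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}

\def\R{\mathbb{R}}
\def\cC{\mathcal{C}}
\def\cP{\mathcal{P}}
\def\cR{\mathcal{R}}
\def\cS{\mathcal{S}}

\title{On the least number of stationary points in reformulations\\ of cardinality-constrained optimization problems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A generic strictly convex quadratic function on $\R^n$ has $N=\binom{n}{s}$ local minimizers under the constraint $\|x\|_0\le s$. For $s\le n/2$, the regularized continuous reformulation of L\"ammel and Shikhman has at least $2^{s-1}N$ stationary points. We ask how many of them a different reformulation can avoid, if it has to lift the global minimizer to a nondegenerate local minimizer. When the reformulation and the lift have polynomial size and are rational functions of the data of polynomial degree, we prove that $N/n^{O(1)}$ local minimizers remain on some instance. When they are computed by arbitrary polynomial-time algorithms, with an at most exponential condition number, $N^{1-\delta}$ local minimizers remain on some instances for every $\delta>0$. This second bound holds for large $n$ and $n^{\Omega(1)}\le s\le n/2$, under the learning with errors assumption. Under the usual hypotheses of Morse theory, both bounds carry over to saddle points. Conversely, we give a polynomial-time reformulation with exactly $2N+1$ stationary points, so the exponent is optimal. The lower bounds follow from analogous results on necessary optimality conditions.
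\end{abstract}

{\bf MSC-classification: 90C26, 90C46, 90C60, 68Q17}

\section{Introduction}

Cardinality-constrained optimization problems have the form
\[
\mbox{CCOP}:\quad \min_x\ f(x)\quad\mbox{s.\,t.}\quad h(x)=0,\quad g(x)\ge0,\quad \|x\|_0\le s,
\]
where $f$, $h$, $g$ are smooth on $\R^n$, $\|x\|_0$ is the number of nonzero entries of $x$, and $1\le s<n$. Since we are mainly after lower bounds, we treat the simplest case: $h$ and $g$ are absent, and $f$ is a strictly convex quadratic function. Generically, there is then one local minimizer for each of the
\[
N=\binom{n}{s}
\]
supports of size $s$.

Burdakov, Kanzow, and Schwartz \cite{bks} replaced the cardinality constraint by continuous constraints in additional variables $y$. L\"ammel and Shikhman \cite{global} regularized this reformulation to
\[
\cR:\quad \min_{x,y}\ f(x)+c^Ty\quad\mbox{s.\,t.}\quad \sum_{i=1}^n y_i\ge n-s,\quad x_iy_i=0,\quad 0\le y_i\le1+\varepsilon,\quad i=1,\dots,n,
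\]
where the $c_i$ are positive and distinct, and $0<\varepsilon\le1/(n-s)$. They determined all T-stationary points of $\cR$ and their indices. For $s\le n/2$, their count gives $N$ local minimizers and at least $2^{s-1}N$ T-stationary points in total. They read this as a transfer of the difficulty of the cardinality constraint to the saddle points, and they observed the same for a Scholtes-type regularization in \cite{scholtes}.

These results concern particular reformulations. Another one might use more variables, preprocess the data, or build in a strong optimality condition which eliminates most supports. We therefore ask how many stationary points \emph{every} efficient reformulation must have. We require only that, if the optimal support is handed to us, we can efficiently produce a nondegenerate local minimizer of the new problem from which the solution can be read off. We call this point a lift. The reformulation is free to destroy all other stationary points of CCOP. Our answer has three parts.
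\begin{itemize}
\item[(i)] Let the reformulation and the lift have polynomial size and be rational functions of the data of polynomial degree. Then there are $N/n^{O(1)}$ local minimizers on some instance. This needs no unproved hypothesis (Theorem \ref{thm:ref}a).
\item[(ii)] Let them be computed by arbitrary polynomial-time algorithms, the lift having an at most exponential condition number. Let $n$ be large and $n^\alpha\le s\le n/2$, where $\alpha>0$ is fixed. Under the learning with errors (LWE) assumption, there are $N^{1-\delta}$ local minimizers for any fixed $\delta>0$. This holds with high probability for one random instance, which does not depend on the reformulation (Theorem \ref{thm:ref}b).
\item[(iii)] There is a polynomial-time reformulation as a quadratic program over a simplex with $N+1$ local minimizers, $N$ saddle points, and no other stationary points (Theorem \ref{thm:qp}).
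\end{itemize}
Whenever the mountain pass theorem applies, the bounds in (i) and (ii), diminished by one, also hold for saddle points. Thus the factor $2^{s-1}$ in the count for $\cR$ can be avoided, while in the settings (i) and (ii) almost all of the factor $N$ cannot. The instances we use have a unique global minimizer, only nondegenerate stationary points, and a Hessian with condition number below $1.01$. Some hypothesis is needed in (ii), since the statement is false if $\mathrm{P}=\mathrm{NP}$.

We derive (i) and (ii) from statements on necessary conditions for global optimality (Theorems \ref{thm:var} and \ref{thm:lwe}). The second one says that, under LWE and in the above range of $s$, no condition checkable in polynomial time improves on M-stationarity in the exponent of the worst-case number of candidates.

Both proofs use the same idea. We plant a support $S$ by means of linear measurements of its indicator vector. If the measurements determine $S$, then $S$ is optimal and the condition must accept it. We then pass to measurements which reveal very little about $S$, in such a way that the condition does not notice the change. It still accepts the planted support, and it therefore has to accept almost $N$ supports in the sense of the above bounds. For polynomial-time conditions, such measurements are provided by the lossy functions of cryptography \cite{pw,gkpv,mp}.

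Section \ref{sec:ccop} collects facts on CCOP and introduces the planted instances. Section \ref{sec:cond} treats optimality conditions, and Section \ref{sec:ref} treats reformulations. Section \ref{sec:lit} relates the results to earlier work.

We write $e$ for the vector of ones and $e_S$ for the indicator vector of $S\subset\{1,\dots,n\}$. The family of all $S$ with $|S|=s$ is $\cS$. The symbol $\|\cdot\|$ denotes the Euclidean or the spectral norm. Logarithms are to base $2$, and running times refer to the Turing model.

\section{Cardinality-constrained optimization problems}
\label{sec:ccop}

An \emph{instance} is a strictly convex quadratic polynomial $f$ on $\R^n$, given together with $s$. For $S\subset\{1,\dots,n\}$, let $x^S$ be the minimizer of $f$ among the vectors which vanish outside $S$. In this setting the usual notions simplify as follows.

\begin{definition}[M-stationarity, see \cite{bks,ccop}]
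A feasible point $\bar x$ is M-stationary if $\partial_if(\bar x)=0$ whenever $\bar x_i\ne0$. It is nondegenerate if either $\|\bar x\|_0=s$ or all other partial derivatives are nonzero. Its M-index is then $s-\|\bar x\|_0$.
\end{definition}

Conditions and reformulations will only have to work for instances in general position.

\begin{definition}[Regular instance]
An instance is regular if, for every $S$ with $|S|\le s$, we have $x^S_i\ne0$ for $i\in S$ and $\partial_if(x^S)\ne0$ for $i\notin S$, and if the values $f(x^S)$, $S\in\cS$, are pairwise different. The support $S\in\cS$ with the least value is called optimal.
\end{definition}

The M-stationary points of a regular instance are the points $x^S$ with $|S|\le s$, and they are nondegenerate. Those with $S\in\cS$ are the $N$ local minimizers. For $\cR$ the following is known.

\begin{proposition}[Stationary points of $\cR$, see \cite{global}]
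The $x$-part of every T-stationary point of $\cR$ is M-stationary. A nondegenerate M-stationary point with $k$ nonzero entries is the $x$-part of exactly $\binom{n-k-1}{s-k}$ T-stationary points. They are nondegenerate, and their T-index is its M-index.
\end{proposition}

For a regular instance with $s\le n/2$, the number of T-stationary points of $\cR$ is therefore
\begin{equation}
\label{eq:count}
\sum_{k=0}^s\binom nk\binom{n-k-1}{s-k}=N\sum_{k=0}^s\binom sk\frac{n-s}{n-k}\ge2^{s-1}N.
\end{equation}

All our lower bounds use one family of instances. Given positive integers $m$ and $q$, put $P=5\cdot2^nmn^2q^2$ and $K=100P^2$. For $A\in[0,q]^{m\times n}$ and $b\in[0,nq]^m$, let
\begin{equation}
\label{eq:planted}
f_{A,b}(x)=K\|x-e\|^2+p(x),\qquad p(x)=2^n\|Ax-b\|^2+\sum_{i=1}^n2^{i-1}x_i.
\end{equation}
We call $f_{A,b}$ a \emph{planted instance} if $A$ and $b$ are integral. Its coefficients are then integers whose length is polynomial in $n$, $m$, and $\log q$.

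\begin{lemma}[Planted instances]
\label{lem:planted}
The Hessian of $f_{A,b}$ is positive definite with condition number below $1.01$, and $\|x^S-e_S\|\le1/50$ for all $S$. Every planted instance is regular. If $S$ is the only member of $\cS$ with $Ae_S=b$, then $S$ is its optimal support.
\end{lemma}

\begin{proof}
Write $f=f_{A,b}$. The absolute values of the coefficients of $p$ sum to at most $2^nm(2nq)^2+2^n\le P$. Hence $\|D^2p\|\le2P$ and $\|\nabla p(e_S)\|\le2P$. The eigenvalues of $D^2f$ lie in $[2K-2P,2K+2P]$. This gives the first claim and shows that they are at least $K$.

For $i\in S$ we have $\partial_if(e_S)=\partial_ip(e_S)$. Strong convexity yields
\begin{equation}
\label{eq:close}
\|x^S-e_S\|\le\frac{2P}{K}\le\frac1{50},\qquad 0\le f(e_S)-f(x^S)\le\frac{(2P)^2}{2K}=\frac1{50}.
\end{equation}
In particular, $x_i^S\ne0$ for $i\in S$. For $i\notin S$ we get $\partial_if(x^S)=-2K+\partial_ip(x^S)\le-2K+3P<0$.

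Now let $A$ and $b$ be integral. For $S\in\cS$ we have $f(e_S)=K(n-s)+p(e_S)$, and the integers $p(e_S)$ are pairwise different modulo $2^n$. By (\ref{eq:close}), the values $f(x^S)$ are pairwise different and ordered like the $p(e_S)$. Finally, $p(e_S)<2^n$ holds if and only if $Ae_S=b$.
\end{proof}

\section{Necessary optimality conditions}
\label{sec:cond}

We identify an optimality condition with the set of local minimizers which satisfy it.

\begin{definition}[Necessary condition]
A condition $\cC$ assigns to every instance $f$ a set $\cC(f)\subset\cS$ of accepted supports. It is necessary if it accepts the optimal support of every regular instance. A polynomial-time condition is defined on the instances with integer coefficients, and $S\in\cC(f)$ is decidable in polynomial time from $f$, $s$, and $S$.
\end{definition}

M-stationarity accepts all $N$ supports. Stronger conditions are studied, for example, in \cite{be}, and they do save something.

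\begin{example}[Swaps]
\label{ex:swap}
Accept $S$ if $f(x^S)<f(x^{S'})$ for all $S'\in\cS$ with $|S\cap S'|=s-1$. This condition is necessary. No set of size $s-1$ lies in two accepted supports, so $|\cC(f)|\le\binom{n}{s-1}/s=N/(n-s+1)$ for every instance. In particular, our question is not settled by perturbing an instance such as $\|x-e\|^2$, for which all supports are optimal.
\end{example}

Our first bound measures the complexity of a condition by how often its verdict can change along a simple path of instances.

\begin{definition}[Variation]
A quadratic path is a family of instances $f_\tau$, with $\tau$ in an interval, whose coefficients are polynomials of degree at most two in $\tau$. A condition has variation at most $V$ if, for every quadratic path and every $S\in\cS$, the truth value of $S\in\cC(f_\tau)$ changes at most $V$ times along any increasing sequence of parameters.
\end{definition}

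We say that $\cC$ is \emph{decided in $t$ rounds of degree $D$} if $S\in\cC(f)$ can be determined as follows. In each of $t$ rounds, we learn the signs of finitely many polynomials in the coefficients of $f$ whose degrees sum to at most $D$. These polynomials, and the final verdict, may depend arbitrarily on $S$ and on the signs seen before. The next lemma is a counting argument familiar from algebraic complexity, cf.\ \cite{mulmuley}.

\begin{lemma}[Variation of algebraic conditions]
\label{lem:rounds}
A condition decided in $t$ rounds of degree $D$ has variation at most $(4D+1)^t-1$.
\end{lemma}

\begin{proof}
Fix $S$ and a quadratic path. Consider an interval, possibly a single point, on which all signs seen so far are constant. The polynomials of the next round become polynomials in $\tau$. Those which do not vanish identically have at most $2D$ zeros altogether. So the interval splits into at most $4D+1$ intervals or points on which the new signs are constant. After $t$ rounds there are at most $(4D+1)^t$ pieces, and the verdict is constant on each of them.
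\end{proof}

For $f(x)=\frac12x^TQx+\gamma^Tx+f(0)$, let $Q_S$ and $\gamma_S$ be the parts of $Q$ and $\gamma$ indexed by $S$. Then
\[
f(x^S)=f(0)-\frac{\gamma_S^T\operatorname{adj}(Q_S)\gamma_S}{2\det Q_S}.
\]
Hence comparing the values of two supports in $\cS$ amounts to the sign of one polynomial of degree at most $2s+1$. For instance, Example \ref{ex:swap} is decided in one round of degree $(2s+1)s(n-s)$.

The following observation turns the acceptance of a planted support into a count.

\begin{lemma}[Measurements with few values]
\label{lem:few}
Let $A\in\{0,\dots,q\}^{m\times n}$ be such that $Ae_S$ takes at most $M$ values for $S\in\cS$. Choose $S\in\cS$ uniformly at random and put $f=f_{A,Ae_S}$. Then, for every condition $\cC$ and every $k>0$,
\[
\Pr\big[S\in\cC(f)\mbox{ and }|\cC(f)|<k\big]<\frac{Mk}{N}.
\]
\end{lemma}

\begin{proof}
The instance depends on $S$ only through $b=Ae_S$. For each of the at most $M$ values $b$, fewer than $k$ supports with $Ae_S=b$ belong to the event.
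\end{proof}

We can now determine the power of conditions of given variation, up to a factor $O(ns^2)$.

\begin{theorem}[Conditions of bounded variation]
\label{thm:var}
Let $1\le s<n$, and let $V$ be a positive integer.
\begin{itemize}
\item[a)] For every necessary condition $\cC$ of variation at most $V$ there is a planted instance $f$ with
\[
|\cC(f)|\ge\frac{N}{4nsV}.
\]
\item[b)] Some necessary condition of variation at most $V$ satisfies $|\cC(f)|\le\lceil12sN/V\rceil$ for all $f$.
\end{itemize}
\end{theorem}

\begin{proof}
a) Put $R=2nV$, $m=1$, and $q=2^nR$. Fix $S\in\cS$, and choose $k_1,\dots,k_n$ independently and uniformly from $\{0,\dots,R-1\}$. For $j=0,\dots,n$, define the row vector $A^j$ by
\[
A^j_i=\begin{cases}2^nk_i+2^{i-1},&i\le j,\\ 2^nk_i,&i>j,\end{cases}
\]
and let $f^j$ be the planted instance with $A=A^j$ and $b=A^je_S$. The residue of $A^ne_{S'}$ modulo $2^n$ determines $S'$. By Lemma \ref{lem:planted}, $S$ is optimal for $f^n$, so $S\in\cC(f^n)$ always holds.

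We compare the verdicts on $S$ at $f^{j-1}$ and $f^j$. Fix all $k_i$ with $i\ne j$. Let $A(\tau)$ be $A^j$ with its $j$-th entry replaced by $\tau\in[0,q]$. Then $f_{A(\tau),A(\tau)e_S}$ is a quadratic path which does not depend on $k_j$. It passes through $f^{j-1}$ and $f^j$ at the endpoints of the interval $[2^nk_j,2^nk_j+2^{j-1}]$. For different $k_j$ these intervals are disjoint. So the two verdicts differ for at most $V$ of the $R$ values of $k_j$. Summing over $j$ gives
\[
\Pr\big[S\in\cC(f^0)\big]\ge1-\frac{nV}{R}=\frac12.
\]
This remains true if $S$ is chosen uniformly and independently of the $k_i$.

For every outcome of the $k_i$, the number $A^0e_S$ takes at most $M=sR$ values. Put $k=N/(2M)=N/(4nsV)$. By Lemma \ref{lem:few}, the event that $S\in\cC(f^0)$ and $|\cC(f^0)|<k$ has probability less than $1/2$. Hence $|\cC(f^0)|\ge k$ for some outcome.

b) Put $\ell=\lfloor V/(12s)\rfloor+1$ and split $\cS$ into $\lceil N/\ell\rceil\le\lceil12sN/V\rceil$ groups of size at most $\ell$. Accept $S$ if $f(x^S)<f(x^{S'})$ for all other $S'$ in its group. This condition is necessary and accepts at most one support per group. It is decided in one round of degree $(2s+1)(\ell-1)$. By Lemma \ref{lem:rounds}, its variation is at most $12s(\ell-1)\le V$.
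\end{proof}

\begin{corollary}[Algebraic conditions]
\label{cor:rounds}
A necessary condition decided in $t$ rounds of degree $D$ accepts at least $N/\big(4ns(4D+1)^t\big)$ supports of some planted instance.
\end{corollary}

For example, run $t$ steps of best-swap local search from polynomially many fixed starting supports, and reject $S$ if a better support is found. This saves at most a factor $n^{O(t)}$ in the worst case.

A general polynomial-time algorithm escapes Theorem \ref{thm:var}. It may iterate for long, solve convex relaxations, or inspect the digits of the data. In particular, it easily tells $A^0$ from $A^n$. To deal with all such algorithms we use the following standard hypothesis. It refers to an integer modulus $q=q(d)\ge2$ which depends on a dimension $d$.

\begin{assumption}[LWE$(q)$, see \cite{regev,acps}]
\label{ass:lwe}
There are distributions $\chi_d$ on the integers in $[-d,d]$ with the following property. Let $B$ be uniform in $\{0,\dots,q-1\}^{m\times d}$, and let the entries of $U\in\mathbb{Z}^{d\times n}$ and $E\in\mathbb{Z}^{m\times n}$ be drawn independently from $\chi_d$. Put
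\[
A=(BU+E)\bmod q,
\]
and let $A^*$ be uniform in $\{0,\dots,q-1\}^{m\times n}$. Then, for every polynomial $\pi$, the maximum of
\[
\big|\Pr[\Gamma(A)=1]-\Pr[\Gamma(A^*)=1]\big|
\]
over all $m,n\le\pi(d)$ and all Boolean circuits $\Gamma$ of size at most $\pi(d)$ tends to zero as $d\to\infty$.
\end{assumption}

This is the decision form of learning with errors with short secrets, written for $n$ secrets at once. The usual choice of $\chi_d$ is a truncated discrete Gaussian. The assumption is supported by quantum reductions from worst-case lattice problems \cite{regev,prs}, which we do not use. We say that \emph{LWE holds for polynomial moduli} if LWE$(d^C)$ holds for every positive integer $C$. We say that it \emph{holds for subexponential moduli} if LWE$(2^{\lceil d^\beta\rceil})$ holds for every $\beta\in(0,1)$.

\begin{theorem}[Polynomial-time conditions]
\label{thm:lwe}
Let $\alpha,\delta\in(0,1)$. Consider the two cases
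\begin{itemize}
\item[a)] LWE holds for polynomial moduli, and $N_\delta=N^{1-\delta}$;
\item[b)] LWE holds for subexponential moduli, and $N_\delta=N\cdot2^{-s^{1/2+\delta}}$.
\end{itemize}
In either case there are random planted instances $f_{n,s}$, for $n^\alpha\le s\le n/2$, such that every necessary polynomial-time condition $\cC$ satisfies
\[
\Pr\big[\,|\cC(f_{n,s})|\ge N_\delta\,\big]\to1\quad\mbox{as }n\to\infty,\mbox{ uniformly in }s.
\]
\end{theorem}

\begin{proof}
We choose the dimension and the modulus as follows:
\[
\begin{array}{llll}
\mbox{a)}& d=\lceil s^{1/2}\rceil,& q=d^C,& C=\lceil24/(\alpha\delta)\rceil,\\[2pt]
\mbox{b)}& d=\lceil s^{(1+\delta)/2}\rceil,& q=2^{\lceil d^\beta\rceil},& \beta=(1-\delta)/(1+\delta).
\end{array}
\]
Put $m=\lceil2\log N/\log q\rceil$. In both cases $n^{\alpha/2}\le d\le s$, so $n$, $m$, and $\log q$ are polynomially bounded in $d$. Let $A$ and $A^*$ be as in Assumption \ref{ass:lwe}, let $S\in\cS$ be uniform and independent of them, and set
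\[
f=f_{n,s}=f_{A,Ae_S},\qquad f^*=f_{A^*,A^*e_S}.
\]

\emph{Step 1: $S$ is accepted at $f^*$.} For $S'\ne S$, the vector $e_S-e_{S'}$ has an entry $\pm1$. Hence $A^*(e_S-e_{S'})$ is uniformly distributed modulo $q$. So the probability that $A^*e_{S'}=A^*e_S$ for some other $S'\in\cS$ is at most $Nq^{-m}\le1/N$. By Lemma \ref{lem:planted} and the necessity of $\cC$,
\begin{equation}
\label{eq:uniform}
\Pr[S\in\cC(f^*)]\ge1-1/N.
\end{equation}

\emph{Step 2: $S$ is accepted at $f$.} For fixed $S$, consider the map which takes a matrix $A'$ to the truth value of $S\in\cC(f_{A',A'e_S})$. It is computed by a circuit of size polynomial in $d$, and the polynomial does not depend on $n$, $s$, or $S$. We apply Assumption \ref{ass:lwe} and average over $S$. Together with (\ref{eq:uniform}), this gives $\Pr[S\in\cC(f)]\to1$, uniformly in $s$.

\emph{Step 3: $Ae_S$ takes few values.} Fix $B$, $U$, and $E$. The residue of $Ae_S$ modulo $q$ is determined by $Ue_S$ and $Ee_S$. Each of their $d+m$ entries takes at most $2sd+1\le n^2$ values. Given its residue, each of the $m$ entries of $Ae_S$ takes at most $s\le n$ values, because it lies in $[0,s(q-1)]$. So $Ae_S$ takes at most $M=n^{2d+3m}$ values.

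\emph{Step 4: counting.} We apply Lemma \ref{lem:few} with $k=N/(nM)$ for every outcome of $A$. With Step 2 we obtain
\[
\Pr\Big[|\cC(f)|\ge\frac{N}{nM}\Big]\ge\Pr[S\in\cC(f)]-\frac1n\to1.
\]
It remains to show that $N/(nM)\ge N_\delta$ for large $n$. By the choice of $m$,
\begin{equation}
\label{eq:loss}
\log(nM)\le(2d+4)\log n+\frac{6\log n}{\log q}\,\log N.
\end{equation}
Note that $s\le\log N\le s\log n$ and $\log n\le\alpha^{-1}\log s$. In case a), the first term in (\ref{eq:loss}) is $o(s)$, and the second is at most $\frac\delta2\log N$ because $\log q\ge\frac{12}{\delta}\log n$. In case b), we have $\log q\ge s^{(1-\delta)/2}$. Both terms are then $O(s^{(1+\delta)/2}\log^2s)$, which is $o(s^{1/2+\delta})$.
\end{proof}

\begin{remark}[Heuristic conditions]
Necessity entered the proof only through (\ref{eq:uniform}), and any bound $1-o(1)$ would do there. So Theorem \ref{thm:lwe} also covers rules which may discard the solution, as long as they keep it for most planted instances with uniformly random measurements.
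\end{remark}

\begin{remark}[Location of the accepted supports]
Suppose in addition that $s\le n^{1-\alpha}$, and let $\eta>\delta/\alpha$. By a union bound, at most $2^s(s/n)^{\eta s}N$ supports share $\eta s$ or more indices with the optimal one. Since $N\le n^s$, this is at most $(2n^{\delta-\alpha\eta})^sN^{1-\delta}=o(N^{1-\delta})$. With high probability, almost all accepted supports thus share fewer than $\eta s$ indices with the solution.
\end{remark}

\section{Continuous reformulations}
\label{sec:ref}

As target problems we admit all mathematical programs with orthogonality type constraints whose defining functions are polynomials:
\[
\mbox{MPOC}:\quad\min_z\ F(z)\quad\mbox{s.\,t.}\quad H(z)=0,\quad G(z)\ge0,\quad F_{1,j}(z)F_{2,j}(z)=0,\quad F_{2,j}(z)\ge0,\quad j\in J.
\]
The class contains $\cR$. For $J=\emptyset$ it consists of ordinary nonlinear programs, whose T-stationary points are the Karush-Kuhn-Tucker (KKT) points.

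A nondegenerate local minimizer in the sense of \cite{mpoc} is a stationary point at which no pair $F_{1,j},F_{2,j}$ vanishes simultaneously, the active gradients are linearly independent, strict complementarity holds, and the Hessian of the Lagrange function is positive definite on the tangent space. We rewrite this in a form that can be tested.

A \emph{pattern} $\sigma$ selects some components of $G$ and, for each $j$, one of $F_{1,j}$ and $F_{2,j}$. Let $\Phi^\sigma$ consist of $H$ and the selected functions, and put
\[
L^\sigma(w)=F(z)-\lambda^T\Phi^\sigma(z),\qquad w=(z,\lambda).
\]
Let the vector $\Theta^\sigma(w)$ list the components of $G(z)$ which are not selected and the multipliers of those which are. For each $j$, let it also list $F_{2,j}(z)$ if $F_{1,j}$ is selected, and $F_{1,j}(z)^2$ otherwise. Then $\bar z$ is a nondegenerate local minimizer if and only if, for some $\sigma$ and some $\bar w=(\bar z,\bar\lambda)$,
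\begin{equation}
\label{eq:min}
\begin{array}{c}
\nabla L^\sigma(\bar w)=0,\qquad\Theta^\sigma(\bar w)>0,\\[2pt]
D^2L^\sigma(\bar w)\mbox{ is nonsingular with exactly $\dim\lambda$ negative eigenvalues.}
\end{array}
\end{equation}
Here the derivatives are taken with respect to $w$. The equivalence follows from the inertia formula for bordered matrices \cite{cc}. Namely, $D^2L^\sigma$ is singular if the rows of $D\Phi^\sigma$ are dependent. Otherwise its inertia is that of $D^2_{zz}L^\sigma$ on the kernel of $D\Phi^\sigma$, plus $\dim\lambda$ positive and $\dim\lambda$ negative eigenvalues.

A reformulation assigns to an instance $f$ an MPOC $\cP(f)$ together with a polynomial map $X$ from its variables to $\R^n$. This map serves to read off the solution or its support, and it may depend on $f$.

\begin{definition}[Lift]
A pair $(\sigma,\bar w)$ is a lift of $S\in\cS$ if (\ref{eq:min}) holds and $X(\bar z)$ is within $1/8$ of $x^S$ or of $e_S$ in the maximum norm. Its condition number is the largest of $\|\bar w\|$, $\|D^2L^\sigma(\bar w)^{-1}\|$, and the reciprocals of the components of $\Theta^\sigma(\bar w)$.
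\end{definition}

We consider two notions of efficiency. Both demand a lift of the optimal support only.

\begin{definition}[Rational reformulation]
\label{def:rational}
A reformulation is rational if the following holds for all $n$ and $s$.
\begin{itemize}
\item[R1:] $\cP(f)$ and $X$ involve $n^{O(1)}$ variables, constraints, and monomials of degree $n^{O(1)}$. Only the coefficients depend on $f$.
\item[R2:] For each $S\in\cS$ there are a pattern $\sigma^S$ and a vector $w^S(f)$ which form a lift of $S$ whenever $f$ is regular and $S$ is optimal.
\item[R3:] The coefficients in R1 and the entries of $w^S(f)$ are quotients of polynomials of degree $n^{O(1)}$ in the coefficients of $f$. The denominators do not vanish at regular instances.
\end{itemize}
\end{definition}

\begin{definition}[Polynomial-time reformulation]
\label{def:poly}
A polynomial-time reformulation consists of two polynomial-time algorithms for instances with integer coefficients.
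\begin{itemize}
\item[P1:] From $f$ and $s$, the first computes $\cP(f)$, $X$, and a positive integer $\kappa$ in binary. The coefficients are rational, and exponents are written in unary.
\item[P2:] From $f$, $s$, $S\in\cS$, and a rational $\tau>0$ in binary, the second computes a pattern $\sigma$ and a rational vector $w$. If $f$ is regular and $S$ is optimal, then $\|w-\bar w\|\le\tau$ for some lift $(\sigma,\bar w)$ of $S$ with condition number at most $\kappa$.
\end{itemize}
\end{definition}

The tolerance $\tau$ allows for minimizers with irrational coordinates. If the lift is computed exactly, then Cramer's rule provides a suitable $\kappa$, so the condition number is no restriction.

\begin{example}[The reformulation $\cR$]
Take $c=(1,\dots,n)^T$, $\varepsilon=1/n$, and $X(x,y)=x$. The nondegenerate minimizer over $x^S$ is constructed explicitly in \cite{global}. Its $y$-part and its pattern depend only on $S$. Each multiplier is either independent of $f$ or equal to some $\partial_if(x^S)$. So $\cR$ satisfies both definitions.
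\end{example}

The link to Section \ref{sec:cond} is that we may attempt to lift any support and check whether the attempt succeeds.

\begin{lemma}[From reformulations to conditions]
\label{lem:link}
For every rational or polynomial-time reformulation there is a necessary condition $\cC$ with the following property. If $f$ is a planted instance and $S\in\cC(f)$, then $\cP(f)$ has a nondegenerate local minimizer $\bar z$ with
\begin{equation}
\label{eq:half}
\|X(\bar z)-e_S\|_\infty<1/2.
\end{equation}
In the rational case, $\cC$ is decided in one round of degree $n^{O(1)}$. In the polynomial-time case, $\cC$ is a polynomial-time condition.
\end{lemma}

\begin{proof}
\emph{Rational case.} Accept $S$ if the denominators of the coefficients and of $w^S(f)$ are nonzero and $(\sigma^S,w^S(f))$ is a lift of $S$. This condition is necessary by R2 and R3. Inequality (\ref{eq:half}) follows from Lemma \ref{lem:planted}.

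The product $\Delta$ of these denominators has degree $n^{O(1)}$. At $w^S(f)$, the entries of $\nabla L^{\sigma^S}$, $\Theta^{\sigma^S}$, and $X$ are polynomials of degree $n^{O(1)}$ divided by a power of $\Delta$ with exponent $n^{O(1)}$. The same holds for the coefficients of the characteristic polynomial of $D^2L^{\sigma^S}$. Their signs determine the inertia by Descartes' rule, since all roots are real. The entries of $x^S$ are quotients of polynomials of degree at most $s$. Hence the verdict depends only on the signs of $n^{O(1)}$ polynomials of degree $n^{O(1)}$.

\emph{Polynomial-time case.} We use a Newton-Kantorovich test. Compute an integer $\Lambda\ge1$ which, for all patterns, is a Lipschitz constant on the ball $\|w\|\le2\kappa+1$ of $\nabla L^\sigma$, of $D^2L^\sigma$, and of the components of $\Theta^\sigma$ and $X$. Estimating monomial by monomial gives such a $\Lambda$ of polynomial length. Put
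\[
\rho=\frac1{8\kappa\Lambda},\qquad\tau=\frac{\rho}{4\kappa\Lambda}.
\]
Run the algorithm from P2 to obtain $\sigma$ and $w=(z,\lambda)$, and let $W=D^2L^\sigma(w)$. Accept $S$ if all of the following hold:
\begin{itemize}
\item $\|w\|\le2\kappa$, $\|\nabla L^\sigma(w)\|\le\rho/(4\kappa)$, and all components of $\Theta^\sigma(w)$ are at least $1/(2\kappa)$;
\item all eigenvalues of $W$ have modulus at least $1/(2\kappa)$, and exactly $\dim\lambda$ of them are negative;
\item $X(z)$ is within $1/4$ of $x^S$ or of $e_S$ in the maximum norm.
\end{itemize}
This is decidable in polynomial time. For the second item, one computes the inertia of the rational matrices $W\pm(2\kappa)^{-1}\mathrm{Id}$.

Let $f$ be regular and $S$ optimal. Then $w$ is within $\tau$ of a lift with condition number at most $\kappa$, and in particular $\|w\|\le2\kappa$. In passing from the lift to $w$, the gradient, the eigenvalues, and the components of $\Theta^\sigma$ and $X$ change by at most $\Lambda\tau=\rho/(4\kappa)\le1/(32\kappa)$. So $S$ is accepted, and the condition is necessary.

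Now let $S$ be any accepted support. Consider $\Psi(w')=w'-W^{-1}\nabla L^\sigma(w')$ on the closed ball of radius $\rho$ around $w$. We have $\|D\Psi\|\le2\kappa\Lambda\rho=1/4$ there, and $\|\Psi(w)-w\|\le\rho/2$. So $\Psi$ is a contraction of this ball into itself. Its fixed point $\bar w$ satisfies $\nabla L^\sigma(\bar w)=0$. In passing from $w$ to $\bar w$, the eigenvalues and the components of $\Theta^\sigma$ and $X$ change by at most $\Lambda\rho=1/(8\kappa)$. Hence (\ref{eq:min}) holds. For a planted instance we also get $\|X(\bar z)-e_S\|_\infty\le\frac14+\frac18+\frac1{50}<\frac12$.
\end{proof}

Our main result on reformulations follows.

\begin{theorem}[Minimizers of reformulations]
\label{thm:ref}
\mbox{}
\begin{itemize}
\item[a)] For every rational reformulation there is a constant $C$ with the following property. For all $1\le s<n$, there is a planted instance $f$ such that $\cP(f)$ has at least $N/n^C$ nondegenerate local minimizers.
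\item[b)] Let $\alpha,\delta\in(0,1)$, and assume case a) or case b) of Theorem \ref{thm:lwe}. For every polynomial-time reformulation, $\cP(f_{n,s})$ has at least $N_\delta$ nondegenerate local minimizers with probability tending to one as $n\to\infty$, uniformly in $n^\alpha\le s\le n/2$.
\end{itemize}
Rounding $X$ at these minimizers gives the indicator vectors of pairwise different supports. In particular, at most one of them represents the solution of CCOP.
\end{theorem}

\begin{proof}
Let $\cC$ be the condition from Lemma \ref{lem:link}. A point $\bar z$ satisfies (\ref{eq:half}) for at most one $S$. So for a planted instance, $\cP(f)$ has at least $|\cC(f)|$ nondegenerate local minimizers, which belong to different supports. Now a) follows from Corollary \ref{cor:rounds} with $t=1$, and b) from Theorem \ref{thm:lwe}.
\end{proof}

We pass to saddle points by means of Morse theory. Call an MPOC \emph{Morse-regular} if MPOC-LICQ holds at all feasible points, all T-stationary points are nondegenerate, and the lower level set at some level above all their values is compact and connected. See \cite{mpoc} for these notions.

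\begin{proposition}[Mountain pass, see \cite{mpoc,sno}]
\label{prop:pass}
A Morse-regular MPOC with $k$ local minimizers has at least $k-1$ T-stationary points of T-index one.
\end{proposition}

This is the usual consequence of the deformation and cell-attachment theorems in \cite{mpoc}. Each minimizer creates a component of the lower level set. Only the attachment of a one-dimensional cell can reduce the number of components, and it does so by at most one. Coinciding stationary values are first separated by adding to $F$ a $C^2$-small function which is constant near each T-stationary point.

\begin{corollary}[Saddle points of reformulations]
Let the reformulation in Theorem \ref{thm:ref} be Morse-regular at all planted instances. Then the problems in a) have at least $N/n^C-1$ saddle points of T-index one. Those in b) have at least $N_\delta-1$ of them with probability tending to one.
\end{corollary}

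\begin{remark}[Reformulations without a lift]
Theorem \ref{thm:var} says something even without nondegeneracy or efficiency. Take any family of problems $\cP(f)$ whose local minimizers are labelled by supports, such that the optimal support occurs at every regular instance. The labels which occur form a necessary condition. If $\cP(f)$ never has more than $k$ local minimizers, then every bound $V\ge1$ on the variation satisfies $V\ge N/(4nsk)$. So a reformulation with few minimizers must create and destroy them very often along some quadratic path.
\end{remark}

It remains to show that the exponent in Theorem \ref{thm:ref}b) is optimal, even if the stationary points of all indices are counted. We prove a converse of Lemma \ref{lem:link}. It uses the weighted and regularized Motzkin-Straus form \cite{ms,bomze} on a full-dimensional simplex, similarly to \cite{az}.

\begin{theorem}[From conditions to reformulations]
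\label{thm:qp}
Let $\cC$ be a necessary polynomial-time condition. There is a polynomial-time reformulation such that $\cP(f)$ is a quadratic program over a simplex with exactly $2|\cC(f)|+1$ KKT points. All of them are nondegenerate, $|\cC(f)|+1$ are local minimizers, and $|\cC(f)|$ have index one. If $f$ is regular, the global minimizer of $\cP(f)$ is unique and lifts the optimal support.
\end{theorem}

\begin{proof}
\emph{Step 1: a weighted graph.} The values $f(x^S)$ are rational numbers of polynomial length. By negating, shifting, scaling, and rounding them, we can compute in polynomial time integers $\varphi(S)\in[0,2^\ell)$, with $\ell$ polynomial, such that $\varphi(S)>\varphi(S')$ if and only if $f(x^S)<f(x^{S'})$. Hence we can construct in polynomial time a Boolean circuit with $n$ inputs and gates of fan-in at most two with the following outputs, computed by distinct gates. One output says whether the input is $e_S$ for some $S\in\cC(f)$. In that case, the other $\ell$ outputs are the binary digits of $\varphi(S)$.

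We define a graph with one class of vertices for each input and each gate, $r\ge2$ classes in total. The vertices of an input are its two values. The vertices of a gate are the assignments to its wires which agree with its truth table. For the gate of the first output we keep only the assignments with output $1$. Two vertices are adjacent if they give different values to a common wire. Each class is then a clique. The independent sets which meet all classes correspond bijectively to the supports $S\in\cC(f)$, and we denote them by $I_S$.

Give the weight $\omega_v=1+2^{j-\ell}/(4r)$ to the vertices $v$ with output $1$ in the gate of the digit with value $2^j$. All other vertices get the weight $\omega_v=1$. The total weight of $I_S$ is
\[
\omega(I_S)=r+\frac{\varphi(S)}{2^\ell\cdot4r},\qquad\mbox{and}\qquad1\le\omega_v\le\bar\omega:=1+\frac1{4r}.
\]

\emph{Step 2: the program.} Let $Q$ have the diagonal entries $1/\omega_v$, the entry $4$ for adjacent vertices, and zeros elsewhere. Put $a=1/(r-\frac14)$ and $\zeta=(a-\frac1r)/2>0$. We define
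\[
\cP(f):\quad\min_z\ z^TQz-a(e^Tz)^2+\zeta e^Tz\quad\mbox{s.\,t.}\quad z\ge0,\quad e^Tz\le1.
\]
The active gradients are linearly independent at all feasible points. With $t=e^Tz$, the KKT conditions read
\begin{equation}
\label{eq:kkt}
2Qz+(\zeta+\nu-2at)e=\mu\ge0,\qquad\mu^Tz=0,\qquad\nu\ge0,\qquad\nu(1-t)=0.
\end{equation}
At $z=0$ we get $\mu=\zeta e>0$. So the origin is a nondegenerate local minimizer with value $0$.

\emph{Step 3: supports of KKT points.} Let $z=tu$ be a KKT point with $t>0$, so that $e^Tu=1$. Put $\theta=a-(\zeta+\nu)/(2t)<a$. By (\ref{eq:kkt}), we have $(Qu)_v\ge\theta$, with equality if $u_v>0$. In particular, $\theta=u^TQu>0$.

Let $u(Y)$ be the sum of the $u_v$ over a class $Y$. If $v\in Y$ and $u_v>0$, then
\begin{equation}
\label{eq:mass}
\theta=(Qu)_v\ge\frac{u_v}{\omega_v}+4\big(u(Y)-u_v\big)\ge\frac{u(Y)}{\bar\omega}.
\end{equation}
So $u(Y)\le\bar\omega\theta$ for all classes. Since $1>\theta(r-\frac14)$, every class also satisfies
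\[
u(Y)\ge1-(r-1)\bar\omega\theta>\theta\left(r-\tfrac14-(r-1)-\tfrac14\right)=\theta/2.
\]
If a class had two or more positive entries, then (\ref{eq:mass}) for the smallest one would give $\theta\ge2u(Y)>\theta$. So each class has exactly one positive entry, and it exceeds $\theta/2$. If two of these vertices were adjacent, then $(Qu)_v>2\theta$ at both of them, which is impossible. Hence the support of $u$ is $I_S$ for some $S\in\cC(f)$, and
\[
u_v=\theta\omega_v\ \mbox{ for }v\in I_S,\qquad\theta=1/\omega(I_S)\le1/r.
\]

\emph{Step 4: two KKT points for each $S\in\cC(f)$.} For this $u$ and $\theta$, the conditions (\ref{eq:kkt}) on $I_S$ reduce to $2t(a-\theta)=\zeta+\nu$. Since $a-\theta\ge2\zeta$, there are exactly two solutions:
\[
t=\frac{\zeta}{2(a-\theta)}\le\frac14,\ \ \nu=0,\qquad\mbox{and}\qquad t=1,\ \ \nu=2(a-\theta)-\zeta>0.
\]
Every $v\notin I_S$ is adjacent to the vertex of $I_S$ in its class. Hence $\mu_v=2t\big((Qu)_v-\theta\big)\ge6t\theta>0$. So both solutions give KKT points with strict complementarity.

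On the coordinates in $I_S$, the Hessian is $2\big(\operatorname{diag}(1/\omega_v)-aee^T\big)$. Its quadratic form is positive definite on the hyperplane orthogonal to $e$ and takes the value $2(\theta-a)<0$ at $u$. So it is nonsingular with exactly one negative eigenvalue. The first point is therefore a nondegenerate saddle point of index one. The second is a nondegenerate local minimizer, with value $1/\omega(I_S)-a+\zeta<0$. For regular $f$, this value is least exactly for the optimal support, which lies in $\cC(f)$.

\emph{Step 5: the lift.} Put $X_i(z)=rz_{v_i}$, where the vertex $v_i$ gives the value $1$ to the $i$-th input. At the minimizer belonging to $S$ we get $X(u)=re_S/\omega(I_S)$, which is within $1/(4r^2)\le1/8$ of $e_S$. This minimizer and its multipliers are computed exactly from $S$ by evaluating the circuit. So P1 and P2 hold.
\end{proof}

\begin{remark}[Sharpness]
The programs of Theorem \ref{thm:qp} are Morse-regular. If $\cC$ accepts all supports, they have $2N+1$ stationary points, to be compared with (\ref{eq:count}). Any fixed polynomial factor can be saved in addition. For this, use the condition from Theorem \ref{thm:var}b) with groups of $n^C$ lexicographically consecutive supports. If $\mathrm{P}=\mathrm{NP}$, then optimality itself is a polynomial-time condition, and three stationary points suffice for every regular instance. So Theorems \ref{thm:lwe} and \ref{thm:ref}b) cannot be made unconditional without proving $\mathrm{P}\ne\mathrm{NP}$.
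\end{remark}

\section{Comparison to the literature}
\label{sec:lit}

The closest results on CCOP are the count for $\cR$ in \cite{global} and its transfer to the Scholtes-type regularization in \cite{scholtes}. They treat fixed schemes, which retain the stationary points of CCOP by design. The general study of smooth parametrizations in \cite{lkb} concerns maps which do not depend on the objective. Definitions \ref{def:rational} and \ref{def:poly} allow both the constraints and the objective to be adapted to $f$, and they protect only the global minimizer.

For discrete local search, lower bounds which hold for all efficient methods go back to the following result.

\begin{proposition}[Inexact neighborhoods, see \cite{ps}]
Unless $\mathrm{P}=\mathrm{NP}$, every local search algorithm for the traveling salesman problem with polynomial time per iteration has local optima arbitrarily far from the optimal value.
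\end{proposition}

An argument of this kind yields one spurious local optimum. Armstrong and Jacobson \cite{aj} studied whether the number of spurious local optima can be kept polynomial. They showed that such a neighborhood for weighted satisfiability or for zero-one programming would give one for every NP optimization problem. For CCOP, local optimality in a neighborhood of supports which can be searched in polynomial time is a necessary polynomial-time condition. Under its hypotheses, Theorem \ref{thm:lwe} thus gives $N^{1-\delta}$ local optima. For $s=\lfloor n/2\rfloor$ and $\delta$ arbitrary, this amounts to $2^{(1-\delta)n}$. Drucker \cite{drucker} bounded a related quantity, the success probability of polynomial-time satisfiability solvers, on the scale $2^{-n^{1-\delta}}$ under the hypothesis $\mathrm{NP}\not\subset\mathrm{coNP/poly}$.

For continuous problems, the difficulty of recognizing and of finding a single local minimizer is well understood.

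\begin{proposition}[Local minimizers of quadratic programs, see \cite{mk,az}]
It is NP-hard to decide whether a given point is a local minimizer of a quadratic program. Unless $\mathrm{P}=\mathrm{NP}$, no polynomial-time algorithm finds a local minimizer of every quadratic function over a polytope.
\end{proposition}

These statements do not bound the number of minimizers. The first one explains the role of nondegeneracy in our definitions: Lemma \ref{lem:link} has to verify local minimality, and this is intractable at degenerate points.

The device of Theorem \ref{thm:lwe} comes from cryptography. Peikert and Waters \cite{pw} introduced functions which lose information although they cannot be told from injective ones. The use of the matrices $BU+E$ for this purpose appears in \cite{gkpv,mp}. Lattice assumptions were used in \cite{gvv} to show that sparse regression is hard to solve. We are not aware of an earlier use of lossy functions to count stationary points, or of an earlier lower bound with optimal exponent for all polynomial-time optimality conditions.

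\section*{Conclusions}

The two factors in the bound $2^{s-1}N$ for the regularized continuous reformulation play different roles. The factor $2^{s-1}$ belongs to that particular model, and a polynomial-time reformulation can remove it. The factor $N$ belongs to the problem. Rational reformulations can reduce it only polynomially. Under LWE and for $n^\alpha\le s\le n/2$, polynomial-time reformulations cannot reduce its exponent, neither for minimizers nor, in the Morse-regular case, for saddle points. These bounds concern specially constructed instances and do not exclude much smaller counts for favorable data. They also rely on a nondegenerate lift which can be obtained efficiently from the solution. We do not know whether the exponent remains one if the lift is merely required to exist.

\begin{thebibliography}{99}
\bibitem{az} A.~A. Ahmadi and J. Zhang. On the complexity of finding a local minimizer of a quadratic function over a polytope. \emph{Math. Program.} 195, 2022. arXiv:2008.05558.
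\bibitem{acps} B. Applebaum, D. Cash, C. Peikert, and A. Sahai. Fast cryptographic primitives and circular-secure encryption based on hard learning problems. In \emph{CRYPTO}, 2009.
\bibitem{aj} D.~E. Armstrong and S.~H. Jacobson. Analyzing the complexity of finding good neighborhood functions for local search algorithms. \emph{J. Global Optim.} 36, 2006.
\bibitem{be} A. Beck and Y.~C. Eldar. Sparsity constrained nonlinear optimization: optimality conditions and algorithms. \emph{SIAM J. Optim.} 23, 2013.
\bibitem{bomze} I.~M. Bomze. On standard quadratic optimization problems. \emph{J. Global Optim.} 13, 1998.
\bibitem{bks} O.~P. Burdakov, C. Kanzow, and A. Schwartz. Mathematical programs with cardinality constraints: reformulation by complementarity-type conditions and a regularization method. \emph{SIAM J. Optim.} 26, 2016.
\bibitem{cc} Y. Chabrillac and J.-P. Crouzeix. Definiteness and semidefiniteness of quadratic forms revisited. \emph{Linear Algebra Appl.} 63, 1984.
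\bibitem{drucker} A. Drucker. Nondeterministic direct product reductions and the success probability of SAT solvers. In \emph{FOCS}, 2013.
\bibitem{gkpv} S. Goldwasser, Y.~T. Kalai, C. Peikert, and V. Vaikuntanathan. Robustness of the learning with errors assumption. In \emph{Innovations in Computer Science}, 2010.
\bibitem{gvv} A. Gupte, N. Vafa, and V. Vaikuntanathan. Sparse linear regression and lattice problems. In \emph{TCC}, 2024.
\bibitem{ccop} S. L\"ammel and V. Shikhman. Cardinality-constrained optimization problems in general position and beyond. arXiv:2106.08083.
\bibitem{mpoc} S. L\"ammel and V. Shikhman. Optimality conditions for mathematical programs with orthogonality type constraints. \emph{Set-Valued Var. Anal.} 31, 2023.
\bibitem{global} S. L\"ammel and V. Shikhman. Global aspects of the continuous reformulation for cardinality-constrained optimization problems. arXiv:2212.13422.
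\bibitem{scholtes} S. L\"ammel and V. Shikhman. Extended convergence analysis of the Scholtes-type regularization for cardinality-constrained optimization problems. arXiv:2212.14577.
\bibitem{lkb} E. Levin, J. Kileel, and N. Boumal. The effect of smooth parametrizations on nonconvex optimization landscapes. arXiv:2207.03512.
\bibitem{mp} D. Micciancio and C. Peikert. Hardness of SIS and LWE with small parameters. In \emph{CRYPTO}, 2013.
\bibitem{ms} T.~S. Motzkin and E.~G. Straus. Maxima for graphs and a new proof of a theorem of Tur\'an. \emph{Canad. J. Math.} 17, 1965.
\bibitem{mulmuley} K. Mulmuley. Lower bounds in a parallel model without bit operations. \emph{SIAM J. Comput.} 28, 1999.
\bibitem{mk} K.~G. Murty and S.~N. Kabadi. Some NP-complete problems in quadratic and nonlinear programming. \emph{Math. Program.} 39, 1987.
\bibitem{ps} C.~H. Papadimitriou and K. Steiglitz. On the complexity of local search for the traveling salesman problem. \emph{SIAM J. Comput.} 6, 1977.
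\bibitem{prs} C. Peikert, O. Regev, and N. Stephens-Davidowitz. Pseudorandomness of Ring-LWE for any ring and modulus. In \emph{STOC}, 2017.
\bibitem{pw} C. Peikert and B. Waters. Lossy trapdoor functions and their applications. \emph{SIAM J. Comput.} 40, 2011.
\bibitem{regev} O. Regev. On lattices, learning with errors, random linear codes, and cryptography. \emph{J. ACM} 56, 2009.
\bibitem{sno} V. Shikhman. Stationarity in nonsmooth optimization between geometrical motivation and topological relevance. arXiv:2409.04222.
\end{thebibliography}

\end{document}
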